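# OPTIMAL SETS OF LEVELS FOR WELL-POSEDNESS OF VECTOR QUASIEQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Khanh, Van and Yao proved well-posedness under perturbations for weak and strong vector quasiequilibrium problems, assuming that the bifunction has closed level sets at every level. For any pointed closed solid convex cone in $R^m$, $m\ge2$, we determine exactly the sets of levels to which this assumption can be reduced. For the strong problem, a suitable sequence of levels tending to infinity arbitrarily fast is enough. For the weak problem, with bifunctions allowed to be unbounded, there is a sharp limit: sufficient levels with prescribed norms $r_n\to\infty$ exist for every cone if and only if $\sum r_n^{-(m-2)/2}=\infty$. For $m\ge3$, a given cone forces this divergence exactly when the Gauss curvature of a base of its dual cone does not vanish almost everywhere. We also decide when the integer levels suffice, assuming for the weak problem that the extreme points of this base form a closed set.

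*Mathematics Subject Classification*: 49K40, 90C31, 52A27.

*Key words and phrases*: Well-posedness, Vector quasiequilibrium problems, Level semicontinuity, Cap coverings, Gauss curvature, Integer levels.

## 1. INTRODUCTION

Well-posedness under perturbations, which goes back to Zolezzi [15], asks that approximate solutions of nearby problems cluster at solutions of the given one. Sufficient conditions usually combine compactness with semicontinuity, and the semicontinuity has been relaxed in several directions. Morgan and Scalzo [11] use pseudocontinuity in scalar optimization. Pseudocontinuity and level closedness are applied to quasiequilibrium and bilevel problems in [1, 2]. For semicontinuity of maps into ordered spaces see [12], for relaxed notions adapted to weak vector equilibria see [10], and for a comparison of scalar notions see [14].

Our starting point is the paper [3] of Anh, Khanh, Van and Yao. They define cone semicontinuity and cone quasi-semicontinuity at a single level $b$, and show by examples that their sum rules fail at a fixed level. Their well-posedness results [3, Theorems 3.1 and 3.2] use the sum rules and assume the respective property at all levels. We ask how many levels are really needed. For scalar problems one needs negative levels arbitrarily close to $0$. For vector problems the answer is different: distant levels may replace those near $0$, and the weak and strong problems behave differently.

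In section 2 we give conditions under which semicontinuity at some levels implies semicontinuity at all levels. For quasi-semicontinuity, and hence for the strong problem, arbitrarily sparse sequences of levels can be used. In section 3 we characterize the sets of levels for which each of the two theorems of [3] remains true. Section 4 contains the convex geometry needed for our main result, Theorem 5.2. It says that, for every cone, the weak problem admits sufficient levels of norms $r_n\to\infty$ as soon as
$$\sum_n r_n^{-(m-2)/2}=\infty ,$$
and it identifies the cones for which this condition is necessary. The Lorentz cones are among them. The lower bound relies on unbounded bifunctions and disappears for locally bounded ones. Section 6 treats integer levels, where the answer is arithmetic.

As far as we know, neither necessary and sufficient conditions on the set of levels nor lower bounds on its size have been given before. Some of our tools are classical. The exponent $(m-2)/2$ is that of polytopal approximation in dimension $m-1$. The projection from a surrounding sphere in section 4 is due to Dudley [8] and Bronshteyn and Ivanov [7]. For the role of curvature in such approximation see [6], and for coverings by caps of different widths see [4]. Section 6 rests on Khinchine's flatness theorem.

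Except in Example 5.3, $Y=R^m$ is Euclidean space with $m\ge2$, and $C\subseteq Y$ is a pointed closed convex cone with a fixed interior point $e$. We write $u\ge v$ if $u-v\in C$, and $u>v$ if $u-v\in\operatorname{int}C$. The negations are $\not\ge$ and $\not>$. With $C^*$ the dual cone, put
$$H=\{\xi:\langle\xi,e\rangle=1\},\qquad \Delta=C^*\cap H,\qquad \Gamma=\operatorname{cl}(\operatorname{ext}\Delta).$$
The base $\Delta$ is a convex body in $H$, and its relative boundary $\partial\Delta$ contains $\Gamma$. We use the following standard facts (see [13]).

(a) One has $v\ge0$ if and only if $\langle\xi,v\rangle\ge0$ for all $\xi\in\Gamma$. The same holds with both inequalities strict.

(b) For each $\xi\in\partial\Delta$ there is a unit vector $c\in C$ with $\langle\xi,c\rangle=0$. If $\xi$ is exposed, $c$ can be chosen so that $\langle\cdot,c\rangle>0$ on $\Delta\setminus\{\xi\}$.

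(c) The exposed points of $\Delta$ are dense in $\Gamma$ (Straszewicz's theorem).

## 2. SEMICONTINUITY OF VECTOR FUNCTIONS AT PRESCRIBED LEVELS

Let $h$ map a topological space into $Y$. We recall the notions of [3, Definition 2.1] in the form given in [3, Proposition 2.2].

**Definition 2.1.** Let $b\in Y$.

(i) $h$ is $(b,C)$-usc at $z_0$ if $h(z_0)<b$ implies $h(z)<b$ for all $z$ near $z_0$.

(ii) $h$ is $(b,C)$-qusc at $z_0$ if $h(z_0)\not\ge b$ implies $h(z)\not\ge b$ for all $z$ near $z_0$.

When the property holds for all $b\in Y$, $h$ is called $C$-usc, respectively $C$-qusc, at $z_0$.

**Definition 2.2.** A set $B\subseteq Y$ is *w-determining* if every function that is $(b,C)$-usc at a point for all $b\in B$ is $C$-usc at that point. It is *s-determining* if the same holds with qusc in place of usc.

**Proposition 2.1.**

(i) *Suppose that for all $v\in Y$, $\xi\in\Gamma$ and $\varepsilon>0$ there is $b\in B$ with $b>v$ and $\langle\xi,b-v\rangle<\varepsilon$. Then $B$ is w-determining.*

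(ii) *Suppose that whenever $a\not\ge v$ there is $b\in B$ with $b<v$ and $a\not\ge b$. Then $B$ is s-determining.*

*Proof.* (i) Let $h(z_0)<b_0$, where $b_0\in Y$. For each $\xi\in\Gamma$ there is $b\in B$ with $b>h(z_0)$ and $\langle\xi,b\rangle<\langle\xi,b_0\rangle$. By compactness, finitely many such levels $b_i$ serve all $\xi\in\Gamma$. Near $z_0$ we have $h(z)<b_i$ for every $i$. Hence $\langle\xi,h(z)\rangle<\langle\xi,b_0\rangle$ on $\Gamma$, that is, $h(z)<b_0$.

(ii) Let $a=h(z_0)\not\ge v$ and take $b$ as in the hypothesis. Near $z_0$ we have $h(z)\not\ge b$, and therefore $h(z)\not\ge v$. ∎

In particular, s-determining sets can be arbitrarily sparse.

**Proposition 2.2.** *For any positive numbers $r_n\to\infty$ there are $b_n\in Y$ with $|b_n|=r_n$ such that $\{b_n\}$ satisfies the hypothesis of Proposition 2.1 (ii).*

*Proof.* Let $\Gamma_0$ be a countable dense subset of $\Gamma$. Enumerate as $(v_j,\xi_j)$ all pairs consisting of a vector with rational coordinates and a point of $\Gamma_0$. Choose indices $n_1<n_2<\cdots$ with $r_{n_j}\ge|v_j|$, and unit vectors $c_j\in C$ with $\langle\xi_j,c_j\rangle=0$. Put $b_{n_j}=v_j-t_jc_j$, where $t_j\ge0$ is chosen to give norm $r_{n_j}$. The remaining $b_n$ are arbitrary vectors of norm $r_n$.

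If $a\not\ge v$, there is $j$ with $v_j<v$ and $\langle\xi_j,a\rangle<\langle\xi_j,v_j\rangle=\langle\xi_j,b_{n_j}\rangle$. Thus $b_{n_j}<v$ and $a\not\ge b_{n_j}$. ∎

**Remark 2.1.** For functions bounded near $z_0$, the levels $-b_n$ also determine $C$-upper semicontinuity. Indeed, let $h$ be $(-b_n,C)$-usc at $z_0$ for all $n$. Each cluster value $a$ of $h$ at $z_0$ satisfies $a\le-b_n$ whenever $-b_n>h(z_0)$. By Proposition 2.2, $a\le h(z_0)$. Together with boundedness this makes $h$ $C$-usc at $z_0$. So a lower bound on the number of levels has to involve unbounded functions, such as the one in [3, Example 2.1].

## 3. SUFFICIENT SETS OF LEVELS FOR QUASIEQUILIBRIUM PROBLEMS

Let $A$ and $\Lambda$ be Hausdorff spaces, $\bar\lambda\in\Lambda$, $K_1,K_2:A\times\Lambda\to2^A$ and $f:A\times A\times\Lambda\to Y$. The problems of [3] are the following.

(WQEP$_\lambda$) Find $x\in K_1(x,\lambda)$ with $f(x,y,\lambda)\not<0$ for all $y\in K_2(x,\lambda)$.

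(SQEP$_\lambda$) Find $x\in K_1(x,\lambda)$ with $f(x,y,\lambda)\ge0$ for all $y\in K_2(x,\lambda)$.

The subscript is dropped when $\lambda=\bar\lambda$. Given $\lambda_\alpha\to\bar\lambda$, a net $x_\alpha$ is *asymptotically solving* if, for some $e_\alpha>0$ tending to $0$, each $x_\alpha$ solves the problem at $\lambda_\alpha$ with $f+e_\alpha$ in place of $f$. The problem is *well-posed under perturbations* if it has a solution and every asymptotically solving net has a subnet converging to a solution.

We keep the solvability assumption and assumption (ii$_2$) of [3, Theorem 3.1]:

(H) The problem at $\bar\lambda$ has a solution. The map $E(\lambda)=\{x:x\in K_1(x,\lambda)\}$ is upper semicontinuous at $\bar\lambda$, and $E(\bar\lambda)$ is compact. The map $K_2$ is lower semicontinuous at each point of $A\times\{\bar\lambda\}$.

**Definition 3.1.** A set $B\subseteq Y$ is *w-sufficient* if (WQEP) is well-posed under perturbations whenever (H) holds and $f$ is $(b,C)$-usc at each point of $A\times A\times\{\bar\lambda\}$ for all $b\in B$. It is *s-sufficient* if the same holds for (SQEP) with qusc in place of usc.

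In these terms, [3, Theorems 3.1 and 3.2] state that $Y$ is sufficient in both senses. Consequently a determining set is sufficient in the corresponding sense.

**Theorem 3.1.** *A set $B$ is w-sufficient if and only if*

(W) *for all $\xi\in\Gamma$ and $\varepsilon>0$ there is $b\in B$ with $b>-\varepsilon e$ and $\langle\xi,b\rangle<0$.*

*If (W) fails, there is a counterexample of the form*
$$A=\Lambda=[0,1],\quad\bar\lambda=0,\quad K_1\equiv K_2\equiv A,\quad f(x,y,\lambda)=(x-y)^+h(\lambda),\tag{1}$$
*in which $h<0$, $h$ is continuous on $(0,1]$, and $f$ is $C$-qusc everywhere.*

*Proof.* Assume (W), and let $x_\alpha$ be asymptotically solving. By (H), after passing to a subnet, $x_\alpha\to x_0\in E(\bar\lambda)$. Suppose that $f(z_0)<0$ for some $z_0=(x_0,y_0,\bar\lambda)$ with $y_0\in K_2(x_0,\bar\lambda)$. Along a further subnet there are $y_\alpha\in K_2(x_\alpha,\lambda_\alpha)$ with $z_\alpha=(x_\alpha,y_\alpha,\lambda_\alpha)\to z_0$.

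Choose $\varepsilon>0$ with $f(z_0)<-\varepsilon e$. By (W) and compactness there are $\delta>0$ and finitely many $b_i\in B$ such that $b_i>-\varepsilon e$ and $\min_i\langle\xi,b_i\rangle\le-\delta$ on $\Gamma$. Eventually $f(z_\alpha)<b_i$ for all $i$, so $f(z_\alpha)<-\delta e$. Since eventually $e_\alpha<\delta e$, we get $f(z_\alpha)+e_\alpha<0$, a contradiction. Thus $x_0$ is a solution.

Now assume that (W) fails for $\xi_0$ and $\varepsilon$. By (b) and (c) there are exposed points $\xi_n$ with $|\xi_n-\xi_0|<1/n$ and vectors $c_n\in C$ such that
$$\langle\xi_n,c_n\rangle=0,\qquad\langle\zeta,c_n\rangle\ge n\quad\text{for }\zeta\in\Delta,\ |\zeta-\xi_0|\ge1/n.$$
Put $v_n=-n^{-1/2}e-c_n$. Define $h(0)=-\varepsilon e$ and $h(1/n)=v_n$, and let $h$ be affine on each interval $[1/(n+1),1/n]$. Consider (1).

We check the semicontinuity of $f$ at $z_0=(x_0,y_0,0)$. Let $s_0=(x_0-y_0)^+$. If $s_0=0$, then $f\le0=f(z_0)$ everywhere, and both properties hold at all levels. Let $s_0>0$. Since $f(\cdot,\cdot,0)$ is continuous, only nearby points with $\lambda>0$ need attention.

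Suppose that $b\in B$ and $b>f(z_0)$. Then $b>-\varepsilon e$, so $\langle\xi_0,b\rangle\ge0$. For all large $n$, all $s\ge s_0/2$ and all $\zeta\in\Delta$,
$$\langle\zeta,sv_n\rangle\le-sn^{-1/2}<-|b|/n\le\langle\zeta,b\rangle\quad\text{if }|\zeta-\xi_0|<1/n,$$
$$\langle\zeta,sv_n\rangle\le-sn<\langle\zeta,b\rangle\quad\text{otherwise.}$$
Hence $sv_n<b$. By convexity of $b-\operatorname{int}C$, we have $f<b$ near $z_0$. So $f$ is $(b,C)$-usc at $z_0$.

For a fixed $\zeta\in\Delta\setminus\{\xi_0\}$ we have $\langle\zeta,h(\lambda)\rangle\to-\infty$ as $\lambda\downarrow0$. Hence, for any $b\in Y$, $f\not\ge b$ at all points near $z_0$ with $\lambda>0$. So $f$ is $C$-qusc at $z_0$.

The only solution of (WQEP) is $0$. On the other hand, with $e_n=n^{-1/2}e$,
$$\langle\xi_n,f(1,y,1/n)+e_n\rangle=yn^{-1/2}\ge0\qquad(y\in A).$$
Thus $x_n=1$ is asymptotically solving, and the problem is not well-posed under perturbations. ∎

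The bifunction just constructed vanishes on the diagonal. For each $\lambda$ it is also continuous and $C$-concave in $(x,y)$, and it satisfies $f(x,y,\lambda)+f(y,x,\lambda)\le0$. Adding these usual assumptions therefore does not enlarge the class of w-sufficient sets.

The criterion for the strong problem is as follows.

**Theorem 3.2.** *A set $B$ is s-sufficient if and only if*

(S) *every upper bound of $B_-=\{b\in B:b<0\}$ belongs to $C$.*

*Proof.* Assume (S). Take $x_\alpha\to x_0$ as above, any $y_0\in K_2(x_0,\bar\lambda)$, and the corresponding $z_\alpha\to z_0$. For $b\in B_-$ we eventually have $f(z_\alpha)\ge-e_\alpha\ge b$, so $f(z_0)\ge b$. By (S), $f(z_0)\ge0$.

Conversely, let $a\notin C$ be an upper bound of $B_-$. Use (1) with $h(0)=a$ and $h(\lambda)=-\lambda e$ for $\lambda>0$. Let $b\in B$, $z_n=(x_n,y_n,\lambda_n)\to z_0=(x_0,y_0,0)$ and $f(z_n)\ge b$. We show that $f(z_0)\ge b$. If $\lambda_n=0$ infinitely often, this follows by continuity. Otherwise $b\le0$, which settles the case $s_0=(x_0-y_0)^+=0$. If $s_0>0$, then $b<0$, so $b\le a$ as well, and by convexity $b\le s_0a=f(z_0)$.

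Thus $f$ is $(b,C)$-qusc for all $b\in B$. The only solution is $0$, while $x_n=1$ is asymptotically solving for $\lambda_n=1/n$ and $e_n=e/n$. ∎

**Remark 3.1.** The levels $-e/n$ satisfy both (W) and (S). For $m=1$ the two problems coincide, and the last proof shows that negative levels tending to $0$ are necessary. For $m\ge2$, Proposition 2.2 gives s-sufficient sequences with any prescribed norms tending to infinity. The next two sections find the corresponding limit for (W).

## 4. CAP COVERINGS OF THE DUAL BASE

Put $k=m-2$. For a unit vector $c\in C$ and $w>0$, define the cap
$$U(c,w)=\{\xi\in\Delta:\langle\xi,c\rangle<w\}.$$

**Definition 4.1.** A sequence of positive numbers $r_n\to\infty$ is *admissible* if, for all $\eta>0$ and $N$, there are $N'\ge N$ and unit vectors $c_N,\dots,c_{N'}\in C$ with
$$\Gamma\subseteq\bigcup_{n=N}^{N'}U(c_n,\eta/r_n).$$

For $k\ge1$ we parametrize $\partial\Delta$ following [7, 8]. Let $\Sigma\subseteq H$ be a sphere surrounding $\Delta$ at distance at least $1$, and let $\pi:H\to\Delta$ be the nearest point map. Spherical coordinates give a smooth surjection $\sigma:Q=[0,1]^k\to\Sigma$ that maps $\operatorname{int}Q$ diffeomorphically onto an open subset of $\Sigma$. Set
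$$p=\pi\circ\sigma,\qquad\nu=\sigma-p.$$
These maps are Lipschitz, and $p(Q)=\partial\Delta$. Moreover $\nu(t)\perp e$, $|\nu(t)|\ge1$, and $\langle\nu(t),p(t)-\zeta\rangle\ge0$ for $\zeta\in\Delta$.

It follows that $\langle\nu(t),p(t)\rangle e-\nu(t)$ lies in $C$ and has norm at least $1$. Let $c(t)$ be this vector divided by its norm. For some constant $L$ and all $s,t\in Q$,
$$0\le\langle p(s),c(t)\rangle\le\langle\nu(t),p(t)-p(s)\rangle\le\langle\nu(t)-\nu(s),p(t)-p(s)\rangle\le L|s-t|^2.\tag{2}$$

**Proposition 4.1.** *If $r_n\to\infty$ and $\sum r_n^{-k/2}=\infty$, then $(r_n)$ is admissible.*

*Proof.* If $k=0$, then $\Gamma$ has two points and (b) applies. Let $k\ge1$, and fix $\eta$ and $N$. Let $\rho_n$ be the largest number $2^{-j}$, $j\ge0$, with $Lk\rho_n^2<\eta/r_n$. Then $\sum\rho_n^k=\infty$, so $\sum_{n=N}^{N'}\rho_n^k\ge1$ for some $N'$.

Place cubes with these sides in unused dyadic cells of $Q$, in order of nonincreasing size. At each step the unused part is a union of cells of the current size, so the process can continue until $Q$ is covered. This must happen, since the total volume is at least $1$. If $t_n$ lies in the cube of side $\rho_n$, then by (2) $p$ maps that cube into $U(c(t_n),\eta/r_n)$. ∎

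The converse depends on curvature.

**Definition 4.2.** Let $k\ge1$. A point $\xi\in\partial\Delta$ is *round* if there are a unit vector $u\perp e$ and $R\ge1$ such that
$$R^{-1}|\zeta-\xi|^2\le\langle u,\xi-\zeta\rangle\le R|\zeta-\xi|^2\qquad\text{for all }\zeta\in\partial\Delta.\tag{3}$$
The cone $C$ is *curved* if the round points have positive $k$-dimensional Hausdorff measure.

**Remark 4.1.** If $u$ is an outer normal at $\xi$, it is enough to check (3) near $\xi$. Indeed, the supporting hyperplane then contains no segment of $\partial\Delta$ issuing from $\xi$. So it meets $\Delta$ only at $\xi$, and compactness extends (3) with a larger $R$. In particular, round points are exposed and belong to $\Gamma$.

By Alexandrov's theorem, $\partial\Delta$ has a second order expansion at almost every point (see [13]). Such a point is round exactly when its Gauss curvature is positive. Hence $C$ is curved if and only if the Gauss curvature of $\partial\Delta$ does not vanish almost everywhere.

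**Proposition 4.2.** *If $k\ge1$ and $C$ is curved, then every admissible sequence satisfies $\sum r_n^{-k/2}=\infty$.*

*Proof.* For some $R$, the set $F\subseteq\Gamma$ of points satisfying (3) with this $R$ has positive measure. Hence there is $\gamma>0$ such that $\sum(\operatorname{diam}F_j)^k\ge\gamma$ for every countable cover $(F_j)$ of $F$. We claim that, for some $M$ and all caps,
$$\operatorname{diam}(F\cap U(c,w))\le M\sqrt w.\tag{4}$$
Admissibility then gives $\gamma\le M^k\eta^{k/2}\sum r_n^{-k/2}$ for every $\eta>0$, which proves the proposition.

Fix a relative interior point $\zeta_0$ of $\Delta$. Let $\kappa>0$ be the minimum of $\langle\zeta_0,c\rangle$ over unit vectors $c\in C$. It suffices to prove (4) for $w\le\kappa/2$. Write $c=\tau e-g$ with $g\perp e$, and let $\xi\in F\cap U(c,w)$ have normal $u$. Since $\langle\xi-\zeta_0,g\rangle\ge\kappa/2$, we have
$$|g|\ge\kappa':=\kappa/(2\operatorname{diam}\Delta).$$

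The set $\{\zeta\in H:R|\zeta-\xi|^2<\langle u,\xi-\zeta\rangle\}$ is the open ball in $H$ with center $\xi-u/(2R)$ and radius $1/(2R)$. It misses $\partial\Delta$ by (3), and it contains $\xi+s(\zeta_0-\xi)$ for small $s>0$. So it lies in $\Delta$. With $\hat g=g/|g|$, the point $\xi+(\hat g-u)/(2R)$ therefore belongs to $\Delta$. Pairing this point with $c$ gives
$$0\le\langle\xi,c\rangle-\frac{|g|}{4R}|u-\hat g|^2.$$
Thus $|u-\hat g|^2\le4Rw/\kappa'$.

Let $\xi'\in F\cap U(c,w)$ have normal $u'$. Adding the left inequalities in (3) for $\xi$ and $\xi'$ gives $2R^{-1}|\xi-\xi'|^2\le\langle u-u',\xi-\xi'\rangle$. Hence
$$|\xi-\xi'|\le\tfrac R2|u-u'|\le R(4Rw/\kappa')^{1/2},$$
which is (4). ∎

**Proposition 4.3.** *If $k\ge1$ and $C$ is not curved, then some admissible sequence satisfies $\sum r_n^{-k/2}<\infty$.*

*Proof.* We use Rademacher's theorem, the area formula and Vitali's covering theorem (see [9]). At almost every $t\in\operatorname{int}Q$, both $p$ and $\nu$ are differentiable. At such a point put
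$$G_t(v)=\langle\nu'(t)v,p'(t)v\rangle.$$
By (2), $0\le G_t(v)\le L|v|^2$. Uniformly for $s,s'$ within distance $\rho$ of $t$,
$$\langle\nu(s')-\nu(s),p(s')-p(s)\rangle=G_t(s'-s)+o(\rho^2).\tag{5}$$

*Step 1: $G_t$ is degenerate for almost every $t$.* Suppose that $G_t$ is positive definite. Then $p'(t)$ is injective, so $|p(s)-p(t)|$ is comparable to $|s-t|$ near $t$. With $s'=(s+t)/2$, the normal inequalities at $p(t)$ and $p(s')$ give
$$\langle\nu(t),p(t)-p(s)\rangle\ge\langle\nu(t),p(s')-p(s)\rangle\ge\langle\nu(t)-\nu(s'),p(s')-p(s)\rangle=\tfrac14G_t(s-t)+o(|s-t|^2).$$
Together with (2), this gives the inequalities in (3) for $\xi=p(t)$, $u=\nu(t)/|\nu(t)|$ and all $\zeta\in p(V)$, where $V$ is a small open neighborhood of $t$.

The set $\pi^{-1}(\xi)$ is a pointed convex cone with vertex $\xi$, and $\xi$ lies inside $\Sigma$. So $\Sigma\cap\pi^{-1}(\xi)$ is connected. Since $\sigma(t)$ is isolated in this set, it is its only point. The compact set $\pi(\Sigma\setminus\sigma(V))$ thus misses $\xi$, and $p(V)$ is a neighborhood of $\xi$ in $\partial\Delta$. By Remark 4.1, $\xi$ is round.

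Consequently $p$ maps the set where $G_t$ is positive definite into a null set, while its Jacobian is positive there. By the area formula, that set is null.

*Step 2: coverings of small cost.* For $T\subseteq Q$, let $\mu(T)$ be the infimum of $\sum w_j^{k/2}$ over all countable covers of $p(T)$ by caps $U(c_j,w_j)$. The function $\mu$ is countably subadditive. By (2), $\mu(T)\le L^{k/2}(\operatorname{diam}T)^k$, so $\mu$ vanishes on Lebesgue null sets.

Fix $\theta\in(0,1)$ and a point $t$ where $G_t$ is degenerate. Cover the closed ball $D(t,\rho)$ by at most $M_1\theta^{1-k}$ tubes parallel to a null vector of $G_t$, with cross sections of diameter at most $\theta\rho$. Here $M_1$ depends only on $k$. For $s,s'$ in one tube, $G_t(s-s')\le L\theta^2\rho^2$.

By (2) and (5), for small $\rho$ the part of the ball in one tube is mapped by $p$ into a cap $U(c(s'),2L\theta^2\rho^2)$. Hence
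$$\mu(D(t,\rho))\le M_1(2L)^{k/2}\,\theta\rho^k$$
for all small $\rho$. By Step 1 and Vitali's theorem, countably many disjoint such balls in $Q$ cover almost all of $Q$. So $\mu(Q)\le M_2\theta$, with $M_2$ independent of $\theta$. Therefore $\mu(Q)=0$.

*Step 3: the sequence.* By Step 2 and compactness, for each $j\ge1$ there is a finite cover of $\partial\Delta$ by caps $U(c_{ji},w_{ji})$ with $\sum_i(jw_{ji})^{k/2}<2^{-j}$. List the numbers $1/(jw_{ji})$, block after block, as $(r_n)$. Then $\sum r_n^{-k/2}<\infty$, and in particular $r_n\to\infty$. Given $\eta$ and $N$, any block beyond $N$ with $j\ge1/\eta$ provides the cover required in Definition 4.1. ∎

Finally we describe the cones that impose no restriction. By a *face* we mean a set $\{\xi\in\Delta:\langle\xi,c\rangle=0\}$, where $c\in C$ is a unit vector.

**Proposition 4.4.** *Every positive sequence tending to infinity is admissible if and only if $\Gamma$ is covered by countably many faces.*

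*Proof.* A face lies in $U(c,w)$ for the corresponding $c$ and every $w>0$. So the "if" part follows from compactness.

Suppose that $\Gamma$ has no such cover. Remove from $\Gamma$ all relatively open subsets that have one. By the Lindelöf property, the remainder $F$ is a nonempty compact set, and no nonempty relatively open subset of $F$ lies in a face. For $\rho>0$, the function
$$(\xi,c)\mapsto\sup\{\langle\zeta,c\rangle:\zeta\in F,\ |\zeta-\xi|<\rho/2\}$$
is positive and lower semicontinuous on $F\times\{c\in C:|c|=1\}$. It therefore exceeds $2w(\rho)$ for some $w(\rho)\in(0,\rho/2]$.

Put $\rho_1=1$, $\rho_{n+1}=w(\rho_n)$ and $r_n=1/\rho_{n+1}$. Given any unit vectors $c_n\in C$, choose $\xi_n\in F$ successively with
$$|\xi_{n+1}-\xi_n|<\rho_n/2,\qquad\langle\xi_{n+1},c_n\rangle>2\rho_{n+1}.$$
The closed balls $D(\xi_n,\rho_n)$ are nested, and $D(\xi_{n+1},\rho_{n+1})$ misses $U(c_n,1/r_n)$. Their common point lies in $F$ and in none of these caps. So $(r_n)$ is not admissible. ∎

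## 5. SPARSE SETS OF LEVELS FOR THE WEAK PROBLEM

We first connect cap coverings with well-posedness.

**Theorem 5.1.** *For positive numbers $r_n\to\infty$, the following are equivalent.*

(i) *$(r_n)$ is admissible.*

(ii) *There is a w-determining set $\{b_n\}$ with $|b_n|=r_n$ for all $n$.*

(iii) *There is a w-sufficient set $\{b_n\}$ with $|b_n|\ge r_n$ for all $n$.*

*Proof.* (i)⇒(ii). Enumerate as $(v_j,\varepsilon_j)$ all pairs consisting of a vector with rational coordinates and a positive rational number. By admissibility, we can choose disjoint finite sets of indices $I_j$ and unit vectors $c_n\in C$ such that $r_n\ge|v_j|$ on $I_j$ and
$$\Gamma\subseteq\bigcup_{n\in I_j}U\big(c_n,\varepsilon_j/(2r_n)\big).$$
For $n\in I_j$ put $b_n=v_j+t_nc_n$, where $t_n\in[0,2r_n]$ is chosen to give norm $r_n$. The remaining $b_n$ are arbitrary vectors of norm $r_n$.

Given $v$ and $\varepsilon$, take $j$ with $v<v_j<v+\varepsilon e/2$ and $\varepsilon_j<\varepsilon/2$. Each $\xi\in\Gamma$ lies in the cap of some $n\in I_j$. Then $b_n>v$ and $\langle\xi,b_n-v\rangle<\varepsilon$. Proposition 2.1 (i) applies.

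(ii)⇒(iii). Every w-determining set is w-sufficient.

(iii)⇒(i). Fix $\eta$ and $N$. Choose $\varepsilon\in(0,\eta/2)$ so small that $\varepsilon|e|\le r_n/2$ for all $n$, and that $b_n\not>-\varepsilon e$ for every $n<N$ with $b_n\notin C$.

By Theorem 3.1, each $\xi\in\Gamma$ has an index $n$ with $b_n>-\varepsilon e$ and $\langle\xi,b_n\rangle<0$. Then $b_n\notin C$, so $n\ge N$. The unit vector $c_n=(b_n+\varepsilon e)/|b_n+\varepsilon e|$ lies in $C$, and
$$\langle\xi,c_n\rangle<2\varepsilon/r_n<\eta/r_n.$$
Finitely many of these caps cover $\Gamma$. ∎

Here is the main result.

**Theorem 5.2.** *Let $C\subseteq R^m$, $m\ge2$, be a pointed closed solid convex cone.*

(i) *If $r_n>0$, $r_n\to\infty$ and $\sum r_n^{-(m-2)/2}=\infty$, then there are levels $b_n$ with $|b_n|=r_n$ that form a w-determining, and hence w-sufficient, set.*

(ii) *If $m\ge3$ and $C$ is curved, then every w-sufficient set $B$ satisfies*
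$$\sum_{b\in B\setminus\{0\}}|b|^{-(m-2)/2}=\infty.$$

(iii) *If $m\ge3$ and $C$ is not curved, then this sum is finite for some w-determining set.*

(iv) *There are w-sufficient sequences with every prescribed sequence of positive norms tending to infinity if and only if $\Gamma$ is covered by countably many faces.*

*Proof.* Parts (i), (iii) and (iv) follow from Theorem 5.1 and Propositions 4.1, 4.3 and 4.4.

For (ii), suppose that the sum is finite. The level $0$ plays no role in (W), so we remove it. After adding points if $B$ is finite, we may write $B=\{b_n\}$ with $|b_n|\to\infty$ and the sum still finite. By Theorem 5.1, $(|b_n|)$ is admissible. This contradicts Proposition 4.2. ∎

The following examples give the thresholds for the standard cones.

**Example 5.1.** For the Lorentz cone in $R^m$, $m\ge3$, with $e$ on its axis, $\Delta$ is a ball and every boundary point is round. Let $\beta>0$. There is a w-sufficient sequence with $|b_n|\ge n^\beta$ if and only if
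$$\beta\le\frac2{m-2}.$$
For the strong problem every $\beta$ is possible, by Proposition 2.2. For a polyhedral cone every $\beta$ is possible in both problems.

**Example 5.2.** Let $C$ be the cone of positive semidefinite symmetric $q\times q$ matrices, $q\ge2$, with the Frobenius norm and $e=I$. Then $\Gamma=\{vv^T:|v|=1\}$. A positive sequence $r_n\to\infty$ is admissible if and only if $\sum r_n^{-1/2}=\infty$, whatever the value of $q$.

Indeed, a matrix $c\in C$ of norm one has a unit eigenvector $u$ with eigenvalue at least $q^{-1/2}$. So $vv^T\in U(c,w)$ implies $\langle u,v\rangle^2<q^{1/2}w$. This confines $v$ to a zone of spherical measure $O(\sqrt w)$, and necessity follows by letting $\eta\to0$.

Conversely, if the series diverges, finitely many intervals $|\theta-\theta_n|<(\eta/r_n)^{1/2}$, $n\ge N$, can be placed to cover $[0,\pi]$. Put $u(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$. Every unit vector $v$ is orthogonal to some $u(\theta)$ with $\theta\in[0,\pi]$. Hence the matrices $c_n=u(\theta_n)u(\theta_n)^T$ give the required cover.

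**Example 5.3.** (Finite dimension is essential.) Let $Y=R\times\ell_2$, $C=\{(t,v):t\ge|v|\}$ and $e=(1,0)$. Then every w-sufficient set accumulates at $0$, even if only bounded bifunctions are admitted.

Suppose that $|b|\ge3\varepsilon>0$ for all $b\in B\setminus\{0\}$. Let $(u_n)$ be orthonormal in $\ell_2$. Use (1) with
$$h(0)=-\varepsilon e,\qquad h(1/n)=(-2\varepsilon-1/n,\,2\varepsilon u_n),$$
and affine interpolation. As in Theorem 3.1, it suffices to verify that $sh(1/n)<b$ for all $s\in[3s_0/4,1]$ and all large $n$, whenever $0<s_0\le1$, $b\in B$ and $b>-s_0\varepsilon e$.

This is clear for $b=0$. Otherwise $b=(t,v)$ with $|v|<t+s_0\varepsilon$, and $|b|\ge3\varepsilon$ forces $t\ge\varepsilon$. Hence $|v|^2<t^2+3ts_0\varepsilon$, and for large $n$
$$(t+2s\varepsilon)^2-|v-2s\varepsilon u_n|^2\ge t^2+3ts_0\varepsilon-|v|^2-4\varepsilon|\langle v,u_n\rangle|>0.$$
So $f$ is $(b,C)$-usc for all $b\in B$. The only solution is $0$, while $x_n=1$ is asymptotically solving for $\lambda_n=1/n$ and $e_n=e/n$.

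## 6. INTEGER LEVELS

We return to $Y=R^m$ and consider the set of levels $\mathbb Z^m$. Call $\xi\in\Delta$ *rational* if it is a real multiple of an integer vector.

We use Khinchine's flatness theorem [5, Chapter VII]: there is a constant $\omega_m$ such that, for every convex body $K\subseteq R^m$ without integer points, some nonzero $z\in\mathbb Z^m$ satisfies $\max_K\langle z,\cdot\rangle-\min_K\langle z,\cdot\rangle\le\omega_m$.

**Proposition 6.1.** *Let $\xi$ be an extreme point of $\Delta$ that is not rational. For all $v\in Y$ and $\varepsilon>0$ there is $b\in\mathbb Z^m$ with $b>v$ and $\langle\xi,b-v\rangle<\varepsilon$.*

*Proof.* Let $T=\{c>0:\langle\xi,c\rangle<\varepsilon\}$, and suppose that $v+T$ has no integer point. Exhaust this open convex set by an increasing sequence of convex bodies, and apply the flatness theorem to each. The bodies contain a common ball, so only finitely many vectors $z$ occur. One of them therefore serves all the bodies, and it satisfies $|\langle z,c\rangle|\le M$ on $T$ for some $M>0$.

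By homogeneity and continuity, $|\langle z,c\rangle|\le(M/\varepsilon)\langle\xi,c\rangle$ on $C$. Thus $(M/\varepsilon)\xi\pm z\in C^*$. As $\xi$ spans an extreme ray of $C^*$, $z$ is a multiple of $\xi$, a contradiction. ∎

**Theorem 6.1.**

(i) *$\mathbb Z^m$ is s-sufficient if and only if no isolated point of $\Gamma$ is rational. In that case it is s-determining.*

(ii) *Assume that $\operatorname{ext}\Delta$ is closed. Then $\mathbb Z^m$ is w-sufficient if and only if no point of $\Gamma$ is rational. In that case it is w-determining.*

*Proof.* If $\xi$ is rational, there is $\gamma>0$ such that
$$b\in\mathbb Z^m,\ \langle\xi,b\rangle<0\ \Longrightarrow\ \langle\xi,b\rangle\le-\gamma.\tag{6}$$

(i) Suppose that no isolated point is rational. The extreme points form a dense $G_\delta$ subset of $\Gamma$, and there are only countably many rational points. By Baire's theorem, the nonrational extreme points are dense in $\Gamma$.

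Given $a\not\ge v$, choose such a point $\xi$ with $\varepsilon=\langle\xi,v-a\rangle>0$. Applying Proposition 6.1 to $-v$ and changing signs, we obtain an integer vector $b<v$ with $\langle\xi,b\rangle>\langle\xi,a\rangle$. Now Proposition 2.1 (ii) applies.

Conversely, let $\xi$ be rational and isolated in $\Gamma$. It is exposed by (c). So there is $c\in C$ with $\langle\xi,c\rangle=0$ and $\langle\zeta,c\rangle\ge\gamma$ on the compact set $\Gamma\setminus\{\xi\}$. By (a) and (6), $c-\gamma e$ is an upper bound of all integer vectors $b<0$. It does not belong to $C$, so (S) fails.

(ii) If no point of $\Gamma=\operatorname{ext}\Delta$ is rational, apply Propositions 6.1 and 2.1 (i). If $\xi\in\Gamma$ is rational, then by (6) condition (W) fails for $\varepsilon=\gamma$. ∎

**Example 6.1.** For $q=1,3$, let
$$C_q=\{x\in R^3:x_3\ge0,\ x_1^2+x_2^2\le qx_3^2\},\qquad e=(0,0,1).$$
Then $\Gamma$ is the circle $\{(\xi_1,\xi_2,1):q(\xi_1^2+\xi_2^2)=1\}$. It has no isolated point, so the integer levels suffice for the strong problem with either cone.

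For the weak problem they do not suffice with $C_1$, since $(1,0,1)\in\Gamma$. They do suffice with $C_3$, since descent modulo $3$ shows that $3(z_1^2+z_2^2)=z_3^2$ has no nonzero integer solution. For $C=R^m_+$ they suffice for neither problem.
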